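# The Exact Worst-Case Rate of a Scaled Conjugate Gradient Projection Method for Strongly Monotone Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

We determine how fast the scaled conjugate gradient (SCALCG) projection method of Wang and Guan converges when the mapping is strongly monotone and Lipschitz continuous and has a feasible zero. The error is $O(1/k)$. For every choice of the line search parameters, this order is attained in the plane in two settings. In the first, the modulus of monotonicity is arbitrary, the condition number is an absolute constant, and the feasible set is a line. In the second, there are no constraints, the condition number is arbitrarily close to one, and the Lipschitz constant is small compared with the line search parameter $\sigma$. At such small scales, linear convergence fails even for $2\times2$ symmetric positive definite linear systems, from an open set of starting points. Either of two small changes to the secant vector restores linear convergence.

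## 1. Introduction

We study the equation

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is strongly monotone. That is, for some $\mu>0$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\quad \forall x,y\in R^n. \tag{2}$$

Solodov and Svaiter [1] introduced the hyperplane projection method for monotone equations, and Wang et al. [2] extended it to convex constraints. Many derivative-free versions followed, such as those in [3–5]. Linear convergence is standard for these methods when $F$ is Lipschitz continuous, an error bound holds, and the directions satisfy

$$\langle F(x_k),d_k\rangle\le-C_1\|F(x_k)\|^2,\qquad \|d_k\|\le C_2\|F(x_k)\| \tag{3}$$

with fixed positive constants. See [4] and the framework reviewed in [6].

Wang and Guan [7] combined the projection method with Andrei's SCALCG direction [8], which is a scaled memoryless BFGS direction. Their secant vector follows Xiao and Zhu [3] and contains a shift proportional to the residual, of the kind introduced by Li and Fukushima [9]. Their convergence theorem gives $\liminf\|F(x_k)\|=0$, without a rate. In strongly convex minimization, SCALCG has the sufficient descent property [10]. It is therefore natural to ask whether the method of [7] converges linearly under (2) and, if not, what its rate is. To our knowledge, no rate was previously known for it.

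We show that the worst-case rate for Lipschitz continuous $F$ is exactly $1/k$. Theorem 6 gives the upper bound in every dimension and for every $\Omega$ containing the zero of $F$. Theorem 11 gives matching planar examples. Theorem 9 shows that sublinear convergence needs no specially tuned mapping. For $F(x)=\lambda\,\mathrm{diag}(1,1+\delta)x$, with $\delta$ small and then $\lambda$ small, it occurs from every point near the solution outside thin cones around the eigenvectors.

In these examples the directions become almost orthogonal to the residual. Powell [11] described similar jamming for the Fletcher–Reeves method, and Asl and Overton [12] proved that scaled memoryless BFGS can fail on nonsmooth convex functions. The cause here is different: the method pairs a step along $d_k$ with a change of $F$ measured along another direction.

Section 2 recalls the method and factors its direction. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

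## 2. The Method

Write $F_k=F(x_k)$. For the trial point $z_k=x_k+t_kd_k$, put $s_k=z_k-x_k$, $\gamma_k=F_{k+1}-F_k$, and

$$y_k=\gamma_k+\Big(\|F_k\|+\max\Big\{0,-\frac{\langle\gamma_k,s_k\rangle}{\|s_k\|^2}\Big\}\Big)s_k. \tag{4}$$

The directions of [7] are $d_0=-F_0$ and

$$d_{k+1}=-\theta F_{k+1}+\theta\frac{F_{k+1}^Ts_k}{y_k^Ts_k}y_k-\Big[\Big(1+\theta\frac{y_k^Ty_k}{y_k^Ts_k}\Big)\frac{F_{k+1}^Ts_k}{y_k^Ts_k}-\theta\frac{F_{k+1}^Ty_k}{y_k^Ts_k}\Big]s_k, \tag{5}$$

where $\theta=s_k^Ts_k/y_k^Ts_k$. We use the notation

$$r_k=\|F_k\|,\quad \ell_k=\|s_k\|,\quad e_k=\frac{d_k}{\|d_k\|},\quad c_k=-\frac{\langle F_k,e_k\rangle}{r_k},\quad g_k=\frac{\|\gamma_k\|}{\ell_k},\quad u_k=x_{k+1}-x_k .$$

By (4), $y_k=\ell_ka_k(e_k+v_k)$, where

$$a_k=r_k+\frac{\max\{0,\langle\gamma_k,e_k\rangle\}}{\ell_k},\qquad v_k=\frac{\gamma_k-\langle\gamma_k,e_k\rangle e_k}{\ell_ka_k}\perp e_k. \tag{6}$$

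Put $\tau_k=\|v_k\|$. Then $a_k\le r_k+g_k$ and $\tau_k\le g_k/r_k$.

**Lemma 1.** *Let $F_k,F_{k+1},s_k$ be nonzero, $W_k=I-v_ke_k^T$, and $w_k=\|W_kF_{k+1}\|$. Then $d_{k+1}=-a_k^{-1}W_k^TW_kF_{k+1}$, and*

$$c_{k+1}r_{k+1}\ge\frac{w_k}{1+\tau_k},\qquad \|d_{k+1}\|\ge\frac{w_k^2}{a_kr_{k+1}}, \tag{7}$$

$$w_k\ge\max\Big\{|\langle F_{k+1},e_k\rangle|,\ r_{k+1}-\tau_k|\langle F_{k+1},e_k\rangle|,\ \frac{r_{k+1}}{1+\tau_k}\Big\}. \tag{8}$$

*In particular, $c_{k+1}>0$.*

*Proof.* Substituting $s_k=\ell_ke_k$, $y_k=\ell_ka_k(e_k+v_k)$ and $\theta=1/a_k$ in (5) gives

$$d_{k+1}=-a_k^{-1}\big(I-v_ke_k^T-e_kv_k^T+\tau_k^2e_ke_k^T\big)F_{k+1},$$

which is the factorization. Hence $-\langle F_{k+1},d_{k+1}\rangle=w_k^2/a_k$ and $\|d_{k+1}\|\le(1+\tau_k)w_k/a_k$, and (7) follows. The three bounds in (8) follow from $W_k^Te_k=e_k$, the triangle inequality, and $W_k^{-1}=I+v_ke_k^T$, respectively. □

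**Algorithm 2** (Wang and Guan [7], with zero tolerance).

*Step 0.* Fix $x_0\in\Omega$, $\sigma,\rho\in(0,1)$ and $\xi>0$, and put $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise form $d_k$ as above.

*Step 2.* Take the largest $t_k\in\{\xi\rho^i:i\ge0\}$ for which $z_k=x_k+t_kd_k$ satisfies $-\langle F(z_k),d_k\rangle\ge\sigma t_k\|d_k\|^2$.

*Step 3.* Put $x_{k+1}=P_\Omega[x_k-\alpha_kF(z_k)]$, where $\alpha_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$.

*Step 4.* Increase $k$ by one and return to Step 1.

## 3. Convergence Analysis

We consider runs that do not stop, under the following assumptions.

**Condition A.**

(1) $F$ satisfies (2) and is $L$-Lipschitz continuous on $R^n$.

(2) The zero $x^*$ of $F$ belongs to $\Omega$.

The first two lemmas need less than this.

**Lemma 3.** *Let $F$ be monotone and $L$-Lipschitz continuous. The step lengths that pass the test in Step 2 form an interval $(0,\bar t\,]$, and*

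$$\ell_k\le\frac{c_kr_k}{\sigma},\qquad\qquad t_k=\xi\quad\text{or}\quad \ell_k\ge\frac{\rho c_kr_k}{L+\sigma}. \tag{9}$$

*Moreover, with $b_k=-\langle F(z_k),e_k\rangle$ and $B=L(1+L/\sigma)$,*

$$\frac{\sigma c_kr_k}{L+\sigma}\le b_k\le c_kr_k,\qquad g_k\le Bc_k. \tag{10}$$

*Proof.* With $\ell=t\|d_k\|$, the test reads $-\langle F(x_k+\ell e_k),e_k\rangle\ge\sigma\ell$. The left side is nonincreasing and $L$-Lipschitz in $\ell$, and equals $c_kr_k>0$ at $\ell=0$. So the accepted values of $\ell$ form an interval whose right endpoint lies between $c_kr_k/(L+\sigma)$ and $c_kr_k/\sigma$. This proves (9) and $b_k\le c_kr_k$.

Since $\sigma\ell_k\le b_k\le\|F(z_k)\|$, we have

$$c_kr_k\le b_k+L\ell_k\le(1+L/\sigma)b_k,\qquad r_k\le\|F(z_k)\|+L\ell_k\le(1+L/\sigma)\|F(z_k)\|.$$

The projection is nonexpansive, so $\|u_k\|\le\ell_kb_k/\|F(z_k)\|\le(1+L/\sigma)c_k\ell_k$. Finally, $\|\gamma_k\|\le L\|u_k\|$. □

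The factor $c_k$ in the bound for $g_k$ means that a very poor direction is followed by a better one. The next lemma makes this precise.

**Lemma 4.** *Let $F$ be monotone and $L$-Lipschitz continuous, and let $r_k\le M$ for all $k$. There is $m>0$, depending only on $L,M,\sigma,\rho,\xi$, such that*

$$\max\{\ell_k,\ell_{k+1},\ell_{k+2}\}\ge m\,r_k^{3/2},\quad k\ge0. \tag{11}$$

*Proof.* Put $r=r_k$. The symbols $\gtrsim$ and $\lesssim$ hide constants depending on $L,M,\sigma,\rho,\xi$. Since $r\gtrsim r^{3/2}$, we may assume that $\ell_j\le r/(8B)$ for $j=k,k+1$. For these $j$, (10) gives $\|\gamma_j\|\le c_jr/8$. Hence $r_{k+1},r_{k+2}\in[3r/4,5r/4]$, and

$$\frac{c_jr}{2}\le|\langle F_{j+1},e_j\rangle|\le2c_jr,\qquad \tau_j\le\frac{2Bc_j}{r},\qquad a_j\le2r+Bc_j .$$

Suppose that $c_j^2\le r/(16B)$ for some $j\in\{k,k+1\}$. By (8), $w_j\ge3r/4-4Bc_j^2\ge r/2$. Also $a_j\lesssim r^{1/2}$ and $1+\tau_j\lesssim r^{-1/2}$. By (7), both $c_{j+1}r_{j+1}$ and $\|d_{j+1}\|$ are $\gtrsim r^{3/2}$. Then (9) gives $\ell_{j+1}\gtrsim r^{3/2}$.

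Otherwise $c_k,c_{k+1}\gtrsim r^{1/2}$. Then $a_k\lesssim c_k$ and $w_k\ge c_kr/2$, so (7) gives $\|d_{k+1}\|\gtrsim c_kr\gtrsim r^{3/2}$. Since also $c_{k+1}r_{k+1}\gtrsim r^{3/2}$, (9) gives $\ell_{k+1}\gtrsim r^{3/2}$. □

The following is the usual distance estimate of [1], with the contribution of (2) retained.

**Lemma 5.** *Under Condition A, the errors $R_k=\|x_k-x^*\|$ satisfy*

$$R_{k+1}^2\le R_k^2-\frac{2\mu\sigma}{L^2}\ell_k^2. \tag{12}$$

*Proof.* By nonexpansiveness and the definition of $\alpha_k$,

$$R_{k+1}^2\le R_k^2-\alpha_k^2\|F(z_k)\|^2-2\alpha_k\langle F(z_k),z_k-x^*\rangle .$$

Now use $\alpha_k\ge\sigma\ell_k^2/\|F(z_k)\|^2$ and $\langle F(z_k),z_k-x^*\rangle\ge\mu\|F(z_k)\|^2/L^2$. □

**Theorem 6.** *Under Condition A, there is $\kappa>0$, depending only on $\mu,L,R_0,\sigma,\rho,\xi$, such that*

$$\|x_k-x^*\|\le\frac{R_0}{1+\kappa R_0\lfloor k/3\rfloor}. \tag{13}$$

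*Proof.* By (12), $R_k$ is nonincreasing, so $\mu R_k\le r_k\le LR_0$. Apply Lemma 4 with $M=LR_0$ and put $\kappa=\mu^4\sigma m^2/L^2$. Then $R_{k+3}^2\le R_k^2-2\kappa R_k^3$. Hence $R_{k+3}\le R_k(1-\kappa R_k)$ and $1/R_{k+3}\ge1/R_k+\kappa$, which gives (13). □

*Remark 7.* Suppose that $\gamma_k$ in (4) is replaced by $F(z_k)-F_k$, as in the BFGS method of Zhou and Li [13]. Then $a_k\le LR_0+L$ and $\tau_k\le L/\mu$. Alternatively, suppose that $\|F_k\|$ in (4) is replaced by a constant $a>0$; a constant shift is used, for example, in [5]. Then $a_k\le a+B$ and $\tau_k\le B/a$. In either case, (7)–(9) bound $\ell_k/r_k$ away from zero, and (12) gives linear convergence under Condition A.

## 4. Examples of Slow Convergence

In this section $n=2$, and all constants in $O(\cdot)$ are absolute. We first express one step in terms of angles.

Put $\psi_k=\arcsin c_k\in(0,\pi/2]$, and choose a unit vector $f_k\perp e_k$ with

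$$-F_k=r_k(\sin\psi_k\,e_k+\cos\psi_k\,f_k).$$

The *orientation* of step $k$ is that of $(e_k,f_k)$. At $k=0$ both choices are possible, and we take the counterclockwise one. In the orientation of step $k$, let $T_k$ be the signed angle from $-F_k$ to $\gamma_k$. Put $\nu_k=\|\gamma_k\|/r_k$.

We omit the index $k$ when it is fixed. For $0<\nu<1$ and $|\psi-T|<\pi/2$, define

$$\Delta=\arctan\frac{\nu\sin T}{1-\nu\cos T},\qquad \beta=\arctan\Big(\max\{0,\tan(\psi-T)\}+\frac{r}{g\cos(\psi-T)}\Big), \tag{14}$$

$$\hat\psi=\psi+\Delta,\qquad \eta=\hat\psi-\beta,\qquad \omega=\frac{\sin\eta}{\sin\beta}.$$

Since $\arctan$ is increasing and 1-Lipschitz,

$$0\le\beta-\max\{0,\psi-T\}\le\frac{r}{g\cos(\psi-T)}. \tag{15}$$

**Lemma 8.** *Let $0<\nu<1$ and $|\psi-T|<\pi/2$. The signed angle from $F_k$ to $F_{k+1}$ is $-\Delta$, and*

$$r_{k+1}^2=r^2(1-2\nu\cos T+\nu^2),\qquad d_{k+1}=\frac{r_{k+1}}{a}\big[(\sin\hat\psi+\omega\cot\beta)e-\omega f\big]. \tag{16}$$

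*(1) Let $\eta>0$, and define $\Theta\in(0,\beta)$ by $\cot\Theta=\cot\beta+\sin\hat\psi/\omega$. If $\hat\psi-\Theta<\pi/2$, then $\psi_{k+1}=\hat\psi-\Theta>\eta$, and the orientation is unchanged.*

*(2) If $\hat\psi>0$, $|\eta|\ge\beta/4$, and $\varepsilon=\max\{\hat\psi,\beta\}$ is sufficiently small, then $\psi_{k+1}=|\eta|(1+O(\varepsilon^2))$.*

*Proof.* The assertions about $F_{k+1}$ follow from $-F_{k+1}=-F_k-\gamma_k$. In the frame $(e,f)$ we have $\gamma_k=\|\gamma_k\|(\sin(\psi-T),\cos(\psi-T))$, so (6) gives $v_k=\cot\beta\,f$. Also $-F_{k+1}=r_{k+1}(\sin\hat\psi,\cos\hat\psi)$. Thus $-W_kF_{k+1}=r_{k+1}(\sin\hat\psi,-\omega)$, and Lemma 1 gives (16).

If $\eta>0$, then $d_{k+1}$ lies at angle $-\Theta$ from $e$, while $-F_{k+1}$ lies at angle $\pi/2-\hat\psi$. This proves (1).

In (2), $|\omega|$ is bounded below by a positive absolute constant. Therefore

$$c_{k+1}=\frac{\sin^2\hat\psi+\omega^2}{\sqrt{(\sin\hat\psi+\omega\cot\beta)^2+\omega^2}}=|\omega|\tan\beta\,(1+O(\varepsilon^2))=\frac{|\sin\eta|}{\cos\beta}(1+O(\varepsilon^2)).$$

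Since $|\eta|\le\varepsilon$, the assertion follows. □

We also need an estimate for mappings of small scale. Let $\Omega=R^2$, let $F$ be monotone and $2\lambda$-Lipschitz, and let $\chi=\lambda/\sigma$ be small. By (9), $\|F(z_k)-F_k\|\le2\chi c_kr_k$. Since $u_k=-\ell_kb_kF(z_k)/\|F(z_k)\|^2$, it follows that

$$\angle(u_k,-F_k)=O(\chi\psi_k),\qquad \|u_k\|=c_k\ell_k(1+O(\chi)). \tag{17}$$

**Theorem 9.** *There is an absolute constant $\delta_0>0$ with the following property. Fix $\sigma,\rho,\xi$, $\delta\in(0,\delta_0]$ and $\vartheta\in(0,\pi/4)$. Let $\lambda>0$ be sufficiently small, and let*

$$F(x)=Ax,\qquad A=\lambda\,\mathrm{diag}(1,1+\delta),\qquad \Omega=R^2 .$$

*Suppose that $0<\|x_0\|\le(\lambda/\sigma)^2$ and that $x_0$ makes an angle of at least $\vartheta$ with each coordinate axis. Then there are $C_1,C_2>0$ such that*

$$C_1k^{-1/\delta}\le\|x_k\|\le C_2k^{-1/(4\delta)},\quad k\ge1. \tag{18}$$

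*In particular, the convergence is not R-linear.*

*Proof.* Let $\varphi_k$ be the polar angle of $-F_k$. After reflecting coordinates, $\varphi_0$ lies in a compact interval $J\subset(0,\pi/2)$ determined by $\vartheta$ and $\delta$.

The matrix $A$ turns a vector of polar angle $\varphi$ counterclockwise by $h(\varphi)$, where

$$\tan h(\varphi)=\frac{\delta\sin\varphi\cos\varphi}{1+\delta\sin^2\varphi}.$$

We have $h>0$ on $(0,\pi/2)$, $|h|\le\delta$, $|h'|\le\delta$, $h(0)=0$ and $h'(0)=\delta$. Put $h_k=h(\varphi_k)$. Since $\gamma_k=Au_k$, (9) and (17) show that a counterclockwise step satisfies

$$T_k=h_k+O(\chi\psi_k),\qquad g_k=\lambda c_k(1+O(\delta+\chi)),\qquad \nu_k\le2\chi c_k^2. \tag{19}$$

For such a step and $\chi<\xi/4$, we also have

$$\omega_k>0,\quad r_k\le\lambda c_k/2,\quad \sin\hat\psi_k\ge c_k/2\quad\Longrightarrow\quad t_{k+1}<\xi. \tag{20}$$

Indeed, $a_k\le2\lambda c_k$, so (16) gives $\xi\|d_{k+1}\|\ge\xi r_{k+1}/(4\lambda)>r_{k+1}/\sigma\ge\ell_{k+1}$.

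Call $k$ *trapped* if step $k$ is counterclockwise, $0<\varphi_k<\pi/2$, $t_k<\xi$, and

$$\frac{h_k}{2}\le\psi_k\le2h_k,\qquad r_k\le\frac{\rho\chi\lambda h_k^4}{40}. \tag{21}$$

*(a) If $k$ is trapped, so is $k+1$.* Write $h=h_k$. For small $\delta$ and $\chi$, (9), (14) and (19) give $T=h(1+O(\chi))$ and

$$\frac{\rho\chi h^2}{5}\le\nu\le8\chi h^2,\qquad \Delta=\nu h(1+O(\delta+\chi))\ge\frac{\rho\chi h^3}{6}. \tag{22}$$

By (21), the right side of (15) is at most $3r/(\lambda h)\le\Delta/2$. Hence $\beta\le2h$ and

$$\frac h2+\frac\Delta2\le\min\{\psi,T\}+\frac\Delta2\le\eta\le T+\Delta .$$

Since $\Delta\le2\nu h\le2\nu\delta\varphi_k$, the angle $\varphi_{k+1}=\varphi_k-\Delta$ lies in $(0,\pi/2)$. Also $|h_{k+1}-h|\le\delta\Delta$. Lemma 8(1) preserves the orientation and gives $\psi_{k+1}>\eta\ge h_{k+1}/2$. Lemma 8(2) gives $\psi_{k+1}\le(T+\Delta)(1+O(h^2))\le2h_{k+1}$.

By (16), $r_{k+1}\le r(1-\nu/2)$, whereas $h_{k+1}^4\ge h^4(1-8\delta\nu)$. So the second condition in (21) persists if $\delta\le1/16$. Finally, (20) gives $t_{k+1}<\xi$.

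*(b) Some index is trapped.* For $0<h<\psi\le\pi/2$, put

$$\Psi_h(\psi)=\psi-\operatorname{arccot}\Big(\cot(\psi-h)+\frac{\sin\psi\,\sin(\psi-h)}{\sin h}\Big).$$

This is the map in Lemma 8(1) when $\Delta=0$ and $\beta=\psi-h$. It is continuous in $(h,\psi)$, and $h<\Psi_h(\psi)<\psi$. Hence its iterates $\Psi_h^k(\pi/2)$ decrease to $h$. By compactness, there is $K\ge1$ such that $\Psi_h^K(\pi/2)<3h/2$ for all $h\in h(J)$.

Now let $\lambda\to0$, and note that $r_0\le2\lambda\chi^2$. We claim that for each $k\le K$, uniformly in $x_0$, step $k$ is eventually counterclockwise and

$$\varphi_k-\varphi_0\to0,\qquad r_k/r_0\to1,\qquad \psi_k-\Psi_{h_0}^k(\pi/2)\to0 .$$

This holds at $k=0$. If it holds at $k$, then (19) gives $\nu_k\to0$, $T_k-h_0\to0$ and $r_k/g_k\to0$, while $\psi_k-T_k$ stays in a compact subset of $(0,\pi/2)$. Thus $\Delta_k\to0$ and $\beta_k-(\psi_k-h_0)\to0$. Lemma 8(1) now gives the claim at $k+1$.

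For small $\lambda$, (21) therefore holds at $K$, because $r_K\le4\lambda\chi^2$ and $h_K$ is bounded away from zero. Also, (20) applies at $K-1$. So $K$ is trapped.

*(c) The rate.* For $k\ge K$ the angles $\varphi_k$ decrease, and by (22) the difference $\varphi_k-\varphi_{k+1}$ lies between two positive multiples of $\varphi_k^3$. Hence the increments of $\varphi_k^{-2}$ lie between two positive constants, and $\varphi_k$ has exact order $k^{-1/2}$. Since $h_k/\varphi_k\to\delta$, (16) and (22) give, for large $k$,

$$\log\frac{r_k}{r_{k+1}}=\nu_k(1+O(\delta+\chi)),\qquad \log\frac{\varphi_k}{\varphi_{k+1}}=\delta\nu_k(1+O(\delta+\chi)).$$

The ratio of these two quantities lies in $[1/(2\delta),2/\delta]$. Summing, we find that $r_k$ lies between positive multiples of $\varphi_k^{2/\delta}$ and $\varphi_k^{1/(2\delta)}$. Since $\lambda\|x_k\|\le r_k\le2\lambda\|x_k\|$, (18) follows. □

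To reach the order $1/k$, we keep $\psi_k$ of order $r_k^{1/2}$ by choosing the angles $T_k$.

**Lemma 10.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<g_-\le g_+$, $\Gamma=g_+/g_-$ and $\zeta_j=\sqrt{r_j/g_+}$. Suppose that $\Gamma\zeta_N\le\varepsilon_0\psi_N$ and that, for $N\le j<k$,*

$$g_-\psi_j\le g_j\le g_+\psi_j,\qquad \nu_j\le\varepsilon_0\psi_j^2, \tag{23}$$

$$T_j=\begin{cases}\ \ \psi_j/2,& r_j/g_j\le\psi_j/20,\\ -\psi_j/2,&\text{otherwise}.\end{cases} \tag{24}$$

*Then the following hold.*

*(1) $\zeta_k\le\psi_k\le\psi_N$, $r_k\le r_N$, and $\sum_{N\le j<k}\|\gamma_j\|\le2r_N$.*

*(2) The angle between $F_k$ and $F_N$ is at most $1/20$.*

*(3) If $T_j<0$, then $\psi_j\le1/20$. If $\psi_k>1/20$, then steps $k$ and $N$ have the same orientation.*

*(4) If (23) and (24) hold for all $j\ge N$, then $\liminf_{j\to\infty}jr_j>0$.*

*Proof.* We have $|T_j|\le\pi/4$ and $\nu_j\le3\varepsilon_0$. For small $\varepsilon_0$, (14) and (16) give

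$$1-\nu_j\le\frac{r_{j+1}}{r_j}\le1-\frac{\nu_j}{2},\qquad 0.99\le\frac{\zeta_{j+1}}{\zeta_j}\le1-\frac{\nu_j}{4},\qquad |\Delta_j|\le\nu_j\psi_j. \tag{25}$$

We show by induction that

$$\zeta_j\le\psi_j\le\max\{5\Gamma\zeta_j,\ 0.9^{\,j-N}\psi_N\}. \tag{26}$$

This holds at $j=N$. Assume it at $j$, omit that index, and put $S=r/g$. By (23), $\zeta^2/\psi\le S\le\Gamma\zeta^2/\psi$.

Suppose that $T>0$. Then $\psi^2\ge20\zeta^2$, and (15) gives $\psi/2\le\beta\le0.58\psi$. Hence $\eta\ge0.42\psi$ and $\omega\ge0.7$. It follows that $\cot\Theta\le2/\psi+1.5\le4.4/\psi$, so $\Theta\ge\psi/5$. By Lemma 8(1), the orientation is unchanged and

$$\zeta_{j+1}\le0.42\psi\le\psi_{j+1}\le0.9\psi .$$

Suppose that $T<0$. Then $\psi<20S$, so $\psi\le5\Gamma\zeta$. Also $S\le\Gamma\zeta$. Thus $\psi$ and $S$ are $O(\varepsilon_0)$, and (14) gives

$$\beta=\frac{3\psi}{2}+S(1+O(\varepsilon_0)),\qquad \eta=-\Big(\frac\psi2+S\Big)(1+O(\varepsilon_0)).$$

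By Lemma 8(2), $\psi_{j+1}/(\psi/2+S)\in[0.9,1.1]$. Since $\sqrt2\,\zeta\le\psi/2+S\le3.5\Gamma\zeta$, we get $\zeta_{j+1}\le\psi_{j+1}\le5\Gamma\zeta_{j+1}$. This proves (26).

Assertion (1) follows from (25), (26) and $\|\gamma_j\|=\nu_jr_j\le2(r_j-r_{j+1})$. For (2), we have

$$\sum_j|\Delta_j|\le\sum_j\big(5\Gamma\nu_j\zeta_j+3\varepsilon_0\,0.9^{\,j-N}\psi_N\big)\le20\Gamma\zeta_N+30\varepsilon_0\psi_N\le\frac1{20}.$$

The inequality $\psi_j\le5\Gamma\zeta_j$ holds whenever $T_j<0$, and both kinds of step preserve it. Since $5\Gamma\zeta_N\le1/20$, this gives (3).

Finally, (25) and (26) imply $\psi_j\le5\Gamma\zeta_j$ for all large $j$. Then $\nu_j/r_j$ is bounded by (23), and $1/r_{j+1}\le1/r_j+2\nu_j/r_j$ gives (4). □

**Theorem 11.** *There is an absolute constant $Q_0$ such that the following holds for all $\sigma,\rho,\xi$. In each of the two settings below, there are a mapping $F:R^2\to R^2$ satisfying Condition A, a point $x_0\in\Omega$ and a constant $C>0$ for which*

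$$\|x_k-x^*\|\ge C/k,\quad k\ge1. \tag{27}$$

*(1) The constants $\mu>0$ and $L\ge Q_0\mu$ are prescribed, and $\Omega$ is a line.*

*(2) A number $Q>1$ is prescribed, $\Omega=R^2$, and $L/\mu\le Q$. Here $L$ is chosen small compared with $\sigma$.*

*Proof.* We build $F$ while the algorithm runs, changing it only on nested cones that the earlier evaluations avoid.

*The construction.* Let $p(v)=\sqrt3\,|v^{(2)}|-v^{(1)}$, where superscripts denote coordinates. The set $\mathcal C_k=\{x:p(x-x_k)<0\}$ is the open cone with vertex $x_k$ and half-angle $\pi/6$ about the first coordinate direction.

Start with $\lambda>0$, an affine mapping $G_N$ with matrix $A_0$, and a pair $x_N,d_N$. At stage $k\ge N$, carry out Steps 2 and 3 with the mapping $G_k$. We will check that

$$D_k:=-p(u_k)\ge\|u_k\|/2>0,\qquad p(d_k)\ge0. \tag{28}$$

Let $\gamma_k$ be the vector of length $\lambda\|u_k\|$ whose angle $T_k$ is given by (24), and put

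$$G_{k+1}=G_k+(\gamma_k-A_0u_k)\Phi_k,\qquad \Phi_k(x)=\min\Big\{1,\max\Big\{0,-\frac{p(x-x_k)}{D_k}\Big\}\Big\}.$$

The function $\Phi_k$ vanishes outside $\mathcal C_k$. Since $p$ is subadditive, $\Phi_k=1$ on the closure of $\mathcal C_{k+1}$, and $\mathcal C_{k+1}\subset\mathcal C_k$. Hence $G_{k+1}(x_{k+1})-G_k(x_k)=\gamma_k$. Put $F_{k+1}=G_{k+1}(x_{k+1})$ and define $d_{k+1}$ by (5).

The sets $\{0<\Phi_j<1\}$ are pairwise disjoint. Thus $G_k$ is continuous and piecewise affine, and each of its Jacobians is either $A_0$ or

$$A_0+D_j^{-1}(\gamma_j-A_0u_j)\,(1,\ \pm\sqrt3) \tag{29}$$

for a single $j<k$.

Suppose that (28) and the hypotheses of Lemma 10 hold at all stages, and that every $G_k$ is $\mu$-strongly monotone and $L$-Lipschitz. Then $\sum\|u_k\|<\infty$. So $x_k$ tends to a point $x^*\in\Omega$, and $G_k$ converges uniformly to a mapping $F$ with the same constants. We have $F=G_k$ outside $\mathcal C_k$, and by (28) the ray $\{x_k+td_k:t\ge0\}$ avoids $\mathcal C_k$. Therefore Algorithm 2 for $F$, continued from $x_N,d_N$, produces exactly the constructed sequence.

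If $r_k$ did not tend to zero, Lemma 4 and $g_k\ge g_-\zeta_k$ would keep $\|\gamma_k\|=g_k\ell_k$ away from zero along a subsequence. This contradicts Lemma 10(1). Hence $F(x^*)=0$, and (27) follows from Lemma 10(4) and $r_k\le L\|x_k-x^*\|$.

It remains to verify the hypotheses, by induction on $k$, in each setting.

*Setting (1).* Put $\lambda=4\mu$ and $\Lambda=\lambda\max\{300,16/\varepsilon_0\}$. Take

$$\Omega=\{x:x^{(2)}=0\},\quad N=0,\quad x_0=0,\quad A_0=\mathrm{diag}(\lambda,\Lambda),\quad G_0(x)=A_0x+F_0,$$

where $-F_0$ has polar angle $-\pi/4$. Let $g_+=2\lambda$ and $g_-=\lambda\sigma/(1000(\sigma+2\Lambda))$. Choose $r_0$ so small that $\Gamma\zeta_0\le\varepsilon_0\pi/2$.

Assume that the stages $j<k$ satisfy (23) and (28), with $u_j$ a positive multiple of $(1,0)^T$. By Lemma 10(2) and (3), each $\gamma_j$ has polar angle in $[-\pi/4-0.1,\,0.1]$. So the matrix (29) differs from $A_0$ by at most $4\lambda$ in norm, and its $(1,1)$ entry is $\gamma_j^{(1)}/\|u_j\|\ge\lambda/2$. Every Jacobian $H$ of $G_k$ therefore satisfies

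$$v^THv\ge\frac\lambda2(v^{(1)})^2-8\lambda|v^{(1)}v^{(2)}|+(\Lambda-4\lambda)(v^{(2)})^2\ge\frac\lambda4(v^{(1)})^2+\frac\Lambda2(v^{(2)})^2. \tag{30}$$

Thus $G_k$ is $\mu$-strongly monotone and $2\Lambda$-Lipschitz, and its first component is $5\lambda$-Lipschitz.

By Lemma 10(2) and (3) again, the polar angle of $d_k$ is within $0.1$ of $[-3\pi/4,-\pi/4]\cup\{\pi/4\}$. Hence $|e_k^{(2)}|\ge1/2$ and $p(d_k)\ge0$. Since $b_k>0$, (30) gives $\ell_k\le8c_kr_k/\Lambda$. Consequently,

$$-G_k^{(1)}(z_k)\ge\frac{2r_k}{3}-5\lambda\ell_k\ge\frac{r_k}{2},\qquad \|G_k(z_k)\|\le17r_k .$$

The projected step is

$$u_k=-\frac{\ell_kb_k\,G_k^{(1)}(z_k)}{\|G_k(z_k)\|^2}\,(1,0)^T .$$

It is a positive multiple of $(1,0)^T$, so (28) holds. By (10),

$$\frac{\sigma c_k}{578(\sigma+2\Lambda)}\le\frac{\|u_k\|}{\ell_k}\le2c_k .$$

Since $2\psi_k/\pi\le c_k\le\psi_k$, this gives $g_-\psi_k\le g_k\le g_+\psi_k$ and $\nu_k\le16(\lambda/\Lambda)\psi_k^2\le\varepsilon_0\psi_k^2$. The induction is complete, with $Q_0=8\max\{300,16/\varepsilon_0\}$.

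*Setting (2).* Take a run from Theorem 9 with $\varphi_0=1/10$, choosing $\delta$ and then $\lambda$ small. Its proof shows that $0<\varphi_k\le1/9$ for all $k$, and that $\psi_k\le2\delta$ for $k\ge K$. By (17), condition (28) holds at any step with $|\varphi_k|\le1/6$ and $\psi_k\le2\delta$. In particular, the cones of this run are nested from index $K$ on, and each search ray from then on avoids its own cone.

For $j<K$, the points $x_j$, $z_j$ and $x_j+\rho^{-1}t_jd_j$ lie within $2\chi\|x_j\|/\rho$ of $x_j$. For small $\chi$ their first coordinates are negative. Since $x_k\to0$, we can choose $N\ge K$ so that all these points lie outside $\mathcal C_N$. The search rays with $K\le j<N$ also avoid $\mathcal C_N$.

By Lemma 3, $t_j$ is determined by acceptance at $t_j$ and, if $t_j<\xi$, rejection at $t_j/\rho$. Hence every monotone Lipschitz mapping that equals $Ax$ outside $\mathcal C_N$ leads from $x_0$ to the same $x_N$ and $d_N$.

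Apply the construction with $G_N(x)=Ax$, $g_-=\lambda/2$ and $g_+=2\lambda$. By (21), $\Gamma\zeta_N\le h_N^2\le2\delta\psi_N\le\varepsilon_0\psi_N$.

Assume that the stages $N\le j<k$ satisfy (17), (23) and (28). Lemma 10 gives $\psi_j\le2\delta$ and $|\varphi_j|\le1/6$ for $N\le j\le k$. For $j<k$, the angle between $\gamma_j$ and $u_j$ is at most $\psi_j$, so

$$\|\gamma_j-Au_j\|\le3\delta\lambda\|u_j\| .$$

By (29), every Jacobian of $G_k$ is within $13\delta\lambda$ of $\lambda I$. We may therefore take $\mu=\lambda(1-13\delta)$ and $L=\lambda(1+13\delta)$, and $L/\mu\le Q$ for small $\delta$. Now (17) applies at stage $k$. It gives (28), $g_k=\lambda c_k(1+O(\chi))$ and $\nu_k\le2\chi\psi_k^2$. Thus (23) holds, and the induction is complete. □

## 5. Conclusions

For strongly monotone Lipschitz equations with a feasible solution, the worst-case error of the SCALCG projection method has exact order $1/k$. Reaching accuracy $\varepsilon$ can therefore take order $1/\varepsilon$ iterations, whereas directions satisfying (3) need $O(\log(1/\varepsilon))$. The loss requires both the mismatch between $\gamma_k$ and $s_k$ and the vanishing shift, since removing either one restores a linear rate.

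Our unconstrained examples have a Lipschitz constant that is small compared with $\sigma$. We have not determined the rate for nearly isotropic mappings of large scale, or the sharp rate under monotonicity alone.

## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[2] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

[3] Y. Xiao and H. Zhu, "A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing," *Journal of Mathematical Analysis and Applications*, vol. 405, pp. 310–319, 2013.

[4] J. Liu and Y. Duan, "Two spectral gradient projection methods for constrained equations and their linear convergence rate," *Journal of Inequalities and Applications*, vol. 2015, article 8, 2015.

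[5] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[6] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[7] S. Wang and H. Guan, "A scaled conjugate gradient method for solving monotone nonlinear equations with convex constraints," *Journal of Applied Mathematics*, vol. 2013, Article ID 286486, 2013.

[8] N. Andrei, "A scaled BFGS preconditioned conjugate gradient algorithm for unconstrained optimization," *Applied Mathematics Letters*, vol. 20, pp. 645–650, 2007.

[9] D.-H. Li and M. Fukushima, "A modified BFGS method and its global convergence in nonconvex minimization," *Journal of Computational and Applied Mathematics*, vol. 129, pp. 15–35, 2001.

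[10] S. Babaie-Kafaki, "A note on the global convergence theorem of the scaled conjugate gradient algorithms proposed by Andrei," *Computational Optimization and Applications*, vol. 52, pp. 409–414, 2012.

[11] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[12] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," *IMA Journal of Numerical Analysis*, vol. 41, pp. 1–27, 2021.

[13] W. Zhou and D. Li, "A globally convergent BFGS method for nonlinear monotone equations without any merit functions," *Mathematics of Computation*, vol. 77, pp. 2231–2240, 2008.
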